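\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Clear}{\mathsf{Clear}}

\begin{document}
\title{Consensus in Periodic Top-$k$ Selective Gossip Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In top-$k$ selective gossip on $n$ candidates, two agents who meet average their scores only for the candidates that one of them ranks among the best $k$. Touri, Farnoud, Nedi\'c and Milenkovic proved that the scores converge for every sequence of meetings. We show that this theorem has no effective version. On one fixed connected graph of maximum degree at most $10$, whose edges are used in a fixed cyclic order, it is undecidable from the rational initial scores whether the agents reach consensus on the best $k$ candidates. On the same instances, no algorithm approximates the limit within a fixed constant, and the time to agreement has no computable bound. This holds for all $1\le k<n$ and however ties are broken. If every pair of agents meets infinitely often and agents list all tied candidates, then consensus on the best $k$ is guaranteed for $n=k+1$, but is undecidable for $n\ge k+2$ and a fixed periodic schedule. On every connected graph, the initial scores that can lead to failure form a null set.
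\end{abstract}

\section{Introduction}\label{sec:intro}
Gossip algorithms allow a society to compute average scores, and hence a Borda ranking, without a central authority. When all scores are exchanged at each meeting, the dynamics is linear and has explicit convergence rates \cite{Boyd,FTM,LeCaillec}. Selective gossip reduces communication by exchanging only the scores that currently look important \cite{UCR}. In its top-$k$ form, due to \"Ustebay and Rabbat \cite{UR}, two agents discuss the union of their top-$k$ lists. Touri, Farnoud, Nedi\'c and Milenkovic \cite{TFNM} placed this algorithm in a general voting diffusion model and proved that it converges for every sequence of meetings. They described the limit through the pairs of agents that discuss a candidate infinitely often, and they asked for convergence rates for specific selection processes.

It is natural to try to make these results effective, by finding a test for consensus on the winners, a method for computing the limit, or a bound on the convergence time. We show that none of these exists for top-$k$ selection, even with $k=1$, two candidates, and a fixed round-robin schedule on a graph of bounded degree. The reason is that the society can run an arbitrary program while its scores converge. The memory of the program is stored in shrinking differences between scores, and the selection rule reads these differences at any scale. In our construction the society agrees on the Borda winner if the program halts, and agrees on no candidate otherwise. The second case also contradicts Theorem~4 of \cite{TFNM}, as we explain in Section~\ref{sec:undec}. Our negative results concern periodic schedules, and we do not claim them for i.i.d.\ meetings.

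The closest earlier result that we know of is Chazelle's theorem that diffusive influence systems are Turing-complete, although almost surely asymptotically periodic after a perturbation \cite{Chazelle}. There, the rule that determines who communicates is designed as part of the simulation. Here the rule is given in advance, the meetings do not depend on the state, and each update replaces two numbers by their mean. Chistikov et al.\ \cite{CLPT} proved that convergence of majority dynamics on directed networks is PSPACE-complete. Like them, we store data in complementary pairs of agents and use an alarm that spreads through the network. Simulating machines by piecewise affine maps is a standard technique \cite{KCG,BBKPT}. For comparison, it is decidable whether all products from a finite set of stochastic matrices lead to consensus \cite{BO}. We know of no earlier undecidability result for selective gossip.

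Section~\ref{sec:model} describes the dynamics, and Section~\ref{sec:sim} proves the simulation theorem. Section~\ref{sec:impl} derives the undecidability results, and then examines two possible remedies: complete connectivity and generic initial scores. Section~\ref{sec:concl} concludes.

\textbf{Notation}: We write $[n]=\{1,\ldots,n\}$, $e_j$ for the $j$th unit vector, and $\bfo_E$ for the indicator of a condition $E$. For a matrix $X$, we let $X_i$ be its $i$th row and $\|X\|$ the largest absolute value of an entry. A meeting of agents $u$ and $v$ is written $uv$.

\section{Selective Gossip as a Dynamic System}\label{sec:model}
There are $m$ agents and $n$ candidates, and $X_{ij}(t)$ is the score that agent $i$ gives to candidate $j$ at time $t$. The row $X_i(t)$ is the \emph{profile} of agent $i$. The \emph{aggregate profile} is $\bar X(0)=\frac1m\sum_iX_i(0)$.

\subsection{Top-$k$ Selective Gossiping Model}
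For $v\in\R^n$, let $v_{(k)}$ be the $k$th largest entry of $v$, and let
\[T_k(v)=\{j\in[n]\mid v_j\ge v_{(k)}\}.\]
A set $L\subseteq T_k(v)$ is an \emph{admissible list} for $v$ if $|L|\ge k$ and $L$ contains every $j$ with $v_j>v_{(k)}$. The dynamics is as follows.
\begin{enumerate}[(I)]
\item A \emph{schedule} specifies the two agents $i_1(t),i_2(t)$ who meet at each time $t\ge0$.
\item Each of them names an admissible list for its current profile. The set $S(t)$ of \emph{discussed} candidates is the union of the two lists.
\item For $i\in\{i_1(t),i_2(t)\}$ and $j\in S(t)$,
\[X_{ij}(t+1)=\tfrac12\big(X_{i_1(t)j}(t)+X_{i_2(t)j}(t)\big).\]
All other scores are unchanged.
\end{enumerate}
In \cite{TFNM}, an agent with profile $v$ always names $T_k(v)$. We call this the \emph{inclusive rule}. A statement holds \emph{for any tie-breaking} if it holds for all choices of admissible lists.

The aggregate profile is preserved, and the range of each column can only shrink. The dynamics commutes with applying one increasing affine map to all scores.

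The \emph{connectivity graph} $G$ joins the agents that meet infinitely often. A schedule is \emph{round-robin} if it is periodic and uses each edge of $G$ exactly once per period. The \emph{infinite flow graph} $G^{(j)}$ joins the agents that discuss $j$ with each other infinitely often. We use the following result, which holds for arbitrary sets $S(t)$.

\begin{theorem}[{\cite[Theorems 1 and 3]{TFNM}}]\label{thm:source}
For every schedule, $X(\infty)=\lim_{t\to\infty}X(t)$ exists. If $i$ and $i'$ are in the same component of $G^{(j)}$, then $X_{ij}(\infty)=X_{i'j}(\infty)$.
\end{theorem}

\begin{definition}
The society \emph{consents} on $j$ if $X_{ij}(\infty)=\bar X_j(0)$ for all $i$. It \emph{settles} if there are a time $t$ and a set $L$ of $k$ candidates such that
\[X_{ij}(t)>X_{i'\ell}(t)\quad\text{for all } i,i'\in[m],\ j\in L,\ \ell\notin L.\]
\end{definition}

If the society settles, then $L=T_k(\bar X(0))$, and $L$ is everybody's list from time $t$ on. If also $G$ is connected, the society consents on every $j\in L$ by Theorem~\ref{thm:source}.

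\subsection{Counter Machines}
A counter machine has finitely many states, including an initial and a halting state, and nonnegative integer counters $c_1,\ldots,c_d$. Each nonhalting state has one instruction, of the form ``increment $c_i$ and go to $s'$'' or ``if $c_i=0$ go to $s'$, else decrement $c_i$ and go to $s''$''. We regard the halting state as a loop that changes nothing.

On input $\nu$, the machine starts with $c_1=\nu$ and the other counters at zero. Let $\theta(\nu)\le\infty$ be the number of steps it takes to reach the halting state. There is a machine for which $\{\nu\mid\theta(\nu)<\infty\}$ is undecidable \cite{Minsky}.

\section{Simulation Analysis}\label{sec:sim}
This section is devoted to the following theorem.

\begin{theorem}\label{thm:main}
Let $k=1$ and $n=2$. For every counter machine there are a connected graph of maximum degree at most $10$, a round-robin schedule on it, agents $p_1,p_2$, and a computable sequence of initial profiles $X^\nu(0)$, $\nu\ge0$, with rational entries in $[0,1]$. These profiles have a common aggregate profile, in which candidate $2$ is the unique winner. For any tie-breaking, the dynamics started at $X^\nu(0)$ satisfies the following.
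\begin{enumerate}[(a)]
\item At every finite time $t\le\theta(\nu)$, we have $X_{p_11}(t)=0$, and $p_2$ strictly prefers candidate $1$.
\item If $\theta(\nu)=\infty$, the society consents on neither candidate.
\item If $\theta(\nu)<\infty$, the society settles and $X_{p_11}(\infty)>2/5$.
\end{enumerate}
\end{theorem}

We work with signed scores and rescale them at the end. Agent $p_j$ will have a very low score for candidate $j$, and will not discuss $j$ while the machine runs. When the machine halts, these low scores spread and force the society to settle.

\subsection{Arithmetic by Meetings}
\begin{lemma}\label{lem:meet}
Suppose that agents with profiles $(x,0)$ and $(y,0)$ meet. For any tie-breaking, if $\max(x,y)>0$, then both profiles become $(\frac{x+y}2,0)$. If $x,y<0$ or $x=y=0$, nothing changes.
\end{lemma}
\begin{proof}
Discussing candidate $2$ has no effect. An agent lists candidate $1$ if its first score is positive, and does not list it if that score is negative. If $x=y=0$, the profiles are equal.
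\end{proof}

An agent is \emph{blank} if its profile is zero. A \emph{register} is an ordered pair of agents $(u,\bar u)$. It \emph{holds} $x$ if their profiles are $(x,0)$ and $(-x,0)$, respectively. The \emph{reversed} register $(\bar u,u)$ then holds $-x$. For disjoint registers $U=(u,\bar u)$ and $V=(v,\bar v)$, define three sequences of meetings:
\begin{align*}
\Clear(U)&:\quad u\bar u,\\
\Sub(U,V)&:\quad uv,\ u\bar v,\ v\bar u,\\
\Test(U,V)&:\quad uv,\ \bar u\bar v,\ u\bar v,\ v\bar u.
\end{align*}
We call the last two \emph{gates}. By Lemma~\ref{lem:meet}, if $U$ holds any number, then $\Clear(U)$ leaves both its agents blank.

\begin{lemma}\label{lem:gates}
Let $U$ hold $x$ and $V$ hold $y$. For any tie-breaking:
\begin{enumerate}[(a)]
\item If $x+y>0$ or $x=y=0$, then after $\Sub(U,V)$, the register $U$ holds $\frac{x-y}4$.
\item If $x>|y|>0$, then after $\Test(U,V)$, the register $U$ holds $\frac{x-y}4\bfo_{y>0}$.
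\end{enumerate}
In both cases $V$ holds the negative of what $U$ holds.
\end{lemma}
\begin{proof}
We follow the first scores, using Lemma~\ref{lem:meet}.

(a) The case $x=y=0$ is trivial. Otherwise, $uv$ gives both agents the score $\mu=\frac{x+y}2>0$. Then $u\bar v$ gives both agents $\frac{\mu-y}2=\frac{x-y}4$, and $v\bar u$ gives both $\frac{\mu-x}2=\frac{y-x}4$.

(b) If $y>0$, then $\bar u$ and $\bar v$ have negative scores. Their meeting has no effect, and (a) applies. If $y<0$, then $\bar v$ has a positive score, so $\bar u\bar v$ gives both agents $-\mu$. The last two meetings then leave all four agents blank.
\end{proof}

\subsection{One Step of the Machine}
We encode a configuration of the machine by the vector
\[z=\big(1,(\sigma_s)_s,w_1,\ldots,w_d\big)\in[0,1]^r,\]
where $\sigma_s$ is $1$ for the current state and $0$ for the other states, and $w_i=4^{-c_i}$. We write $z'$ for the code of the next configuration.

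\begin{lemma}\label{lem:step}
For every counter machine there are a finite set of agents, disjoint registers $R_1,\ldots,R_r,A$ among them, an integer $\kappa\ge1$, and a finite sequence $\Pi$ of meetings with the following properties.
\begin{enumerate}[(a)]
\item The pairs in $\Pi$ are distinct and form a connected graph of maximum degree at most $7$. The agents of $A$ have degree at most $4$ and do not meet each other.
\item Let $z$ be a code and $\lambda>0$. Suppose that each $R_i$ holds $\lambda z_i$ and all other agents are blank. Then after $\Pi$, for any tie-breaking, each $R_i$ holds $4^{-\kappa}\lambda z_i'$. The register $A$ holds a negative number if the state in $z$ is the halting state, and a positive number otherwise. All remaining agents are blank.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a circuit.} We first compute $z'$ from $z$ using the following operations on nonnegative numbers:
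\begin{enumerate}[(O1)]
\item $x\mapsto4x$ and $x\mapsto x/4$;
\item $(x,y)\mapsto x-y$, allowed when $x\ge y$;
\item $\varphi(x,y,y')=(x-y+y')\bfo_{y>y'}$, allowed when $x>|y-y'|>0$.
\end{enumerate}
The input $z_1=1$ supplies the constants $0$, $\frac14$ and $4$. Sums that are at most $4$ are available as $x+y=4-((4-x)-y)$, and hence so is the constant $\frac12$. For $x,y\in[0,1]$ with $y\ne\frac12$, we can therefore compute
\[\psi(x,y)=\varphi(x+1,y,\tfrac12)-\varphi(1,y,\tfrac12)=x\bfo_{y>1/2}.\]

For each branch $\beta$ of an instruction, let $\tau_\beta\in\{0,1\}$ indicate whether it is taken. An incrementing or halting state $s$ has one branch, with indicator $\sigma_s$. A state $s$ that tests $c_i$ has a zero branch, with indicator $\psi(\sigma_s,w_i)$, and a decrementing branch, with indicator $\sigma_s-\psi(\sigma_s,w_i)$. Then
\[\sigma'_s=\sum_{\beta\text{ leading to }s}\tau_\beta,\qquad
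w_i'=\sum_\beta\rho_{\beta i}\,\psi(w_i,\tau_\beta),\]
where $\rho_{\beta i}$ is $\frac14$, $4$ or $1$ according to whether $\beta$ increments, decrements or preserves $c_i$. This is a fixed circuit, and all its operations are allowed on every code. We give it two further outputs, $\frac12$ and $\sigma_{\rm halt}$. Each $\sigma_s$ and $w_i$ is an argument of some $\psi$, and each $\psi$ uses constants derived from $z_1$. Thus the circuit is connected.

\emph{Step 2: meetings.} A value $x\ge0$ of the circuit is stored in a register holding $4^{-a}\lambda x$, where the integer \emph{exponent} $a$ does not depend on $z$ or $\lambda$. A \emph{fresh} register consists of two blank agents not used before.

If $U$ stores a value and $V$ is fresh, then after $\Sub(U,V)$ both $U$ and the reverse of $V$ store that value, with the exponent increased by one. We call this a \emph{copy}. A \emph{move} is a copy followed by $\Clear(U)$. Repeated moves raise an exponent by any desired amount.

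First move every input out of its register $R_i$. Then evaluate the circuit in order, using copies to give each use of a value its own register.
\begin{itemize}
\item Operation (O1) needs no meeting. It only changes the exponent assigned to the register.
\item For (O2), bring the two arguments to a common exponent by moves, and apply $\Sub$.
\item For (O3), use moves to store $x,y,y'$ in registers $U,V,V'$ with exponents $a+1,a,a$. After $\Sub(V,V')$, the register $V$ holds $4^{-a-1}\lambda(y-y')$. After $\Test(U,V)$, the register $U$ stores $\varphi(x,y,y')$ with exponent $a+2$.
\end{itemize}
The hypotheses of Lemma~\ref{lem:gates} hold because the operations are allowed. After each copy that is not part of a move, and after each (O2) or (O3), move every value that is still needed to a fresh register and clear the other registers involved.

At the end, bring $\frac12$ and $\sigma_{\rm halt}$ to a common exponent in registers $A$ and $A'$. Apply $\Sub(A,A')$ and $\Clear(A')$, so that $A$ holds a positive multiple of $\frac12-\sigma_{\rm halt}$. Move each output $z'_i$ at least once, until all have a common exponent $\kappa-1\ge0$. Finally, move $z'_i$ into $R_i$, using the reverse of the blank register $R_i$ in place of a fresh one. This proves (b).

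\emph{Step 3: the graph.} A register takes part in at most three gates. These are the gate that fills it, followed either by at most one further gate and a move out, or by the two gates of (O3). No two registers share more than one gate, and no register is cleared twice. Hence the pairs in $\Pi$ are distinct. A gate uses each agent at most twice, so all degrees are at most $3\cdot2+1=7$. The register $A$ takes part in two gates and is not cleared. Every gate connects its four agents and the circuit is connected, so the graph is connected. This proves (a).
\end{proof}

\subsection{Spreading of Low Scores}
After the machine halts, we no longer follow the scores exactly. The next lemma makes this unnecessary. We state it for $k=1$ and any $n\ge2$, since we will also need $n=3$.

Consider a schedule of period $P$ with $G$ connected, and set
\begin{equation}\label{eq:h}
N=(mn+1)P,\qquad h_j=2^{(N+2)(n+1-j)}
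\end{equation}
for $j\in[n+1]$. Suppose that at some time $t_0$ there are agents $p_1,\ldots,p_n$ with $X_{p_jj}(t_0)=1-h_j$, and that all other entries of $X(t_0)$ lie in $[-1,1]$. At time $t_0$, give \emph{mark} $j$ to agent $p_j$. From then on, whenever an agent with mark $j$ discusses candidate $j$, its partner also receives mark $j$. Marks are never removed.

\begin{lemma}\label{lem:marks}
For any tie-breaking, the following hold.
\begin{enumerate}[(a)]
\item At times $t_0\le t\le t_0+N$, an agent that lacks some mark lists only candidates whose marks it lacks.
\item If some agent has all $n$ marks at time $t_0+P$, then the society settles.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D_{ij}(t)=1-X_{ij}(t)$, which lies in $[0,h_j]$ for $t\ge t_0$. If agent $i$ lacks mark $j$, then $D_{ij}(t)\le2$, because this entry is formed by averaging unmarked entries only. If $i$ has mark $j$, then $D_{ij}(t)\ge2^{-(t-t_0)}h_j$. This follows by induction, since the mean of two nonnegative numbers is at least half of either. Up to time $t_0+N$, a marked entry therefore satisfies
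\begin{equation}\label{eq:marked}
D_{ij}(t)\ge 2^{-N}h_j=4h_{j+1}\ge4.
\end{equation}

(a) An agent lists only candidates that minimize $D_{ij}(t)$, and its unmarked entries are smaller than its marked ones.

(b) Suppose that some agents, but not all, have all marks. Then $G$ has an edge $uv$ such that $u$ has all marks and $v$ does not. These agents meet within $P$ steps, and by (a), agent $v$ gains a mark at or before that meeting. At most $mn$ marks can be given, so everybody has all marks at time $t_0+N$. At that time \eqref{eq:marked} gives $D_{ij}\ge4h_{j+1}>h_n\ge D_{i'n}$ for all $i,i'$ and all $j<n$. The society has settled with $L=\{n\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the agents of Lemma~\ref{lem:step}, write $A=(g',g)$, and add five agents $p_1,p_2,q,\bar q,o$. One period of the schedule, called a \emph{round}, is
\begin{equation}\label{eq:round}
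\Pi,\quad gp_1,\ gg',\quad qg,\ qo,\ g\bar q,\quad gp_2,\ go.
\end{equation}
Its pairs are distinct and form a connected graph. Agent $g$ has degree at most $4+6=10$, and all other degrees are at most $7$. Define $h_1,h_2$ by \eqref{eq:h}.

Let $z(\ell)$ be the code after $\ell$ steps on input $\nu$. Initially each $R_i$ holds $z_i(0)$,
\begin{gather*}
X_{p_1}(0)=(1-h_1,0),\qquad X_{p_2}(0)=(0,1-h_2),\\
X_q(0)=(0,1),\qquad X_{\bar q}(0)=(0,-1),
\end{gather*}
and all other agents are blank. Thus $\bar X_j(0)=(1-h_j)/m$ for every $\nu$, and candidate $2$ is the unique winner.

We claim that for every finite $\ell\le\theta(\nu)$, after $\ell$ rounds:
\begin{itemize}
\item each $R_i$ holds $4^{-\kappa\ell}z_i(\ell)$;
\item $q$ and $\bar q$ have profiles $(0,4^{-\ell})$ and $(0,-4^{-\ell})$;
\item the profiles of $p_1$ and $p_2$ have never changed;
\item all other agents are blank.
\end{itemize}
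Assume this for some $\ell<\theta(\nu)$. By Lemma~\ref{lem:step}, the sequence $\Pi$ updates the $R_i$ as required and leaves $g$ with a profile $(x,0)$, where $x<0$. By Lemma~\ref{lem:meet}, the meeting $gp_1$ changes nothing, and $gg'$ clears $A$.

The next three meetings are $\Sub((q,\bar q),(g,o))$, with the roles of the two candidates exchanged. They leave $q$ and $o$ with $(0,4^{-\ell-1})$, and $g$ and $\bar q$ with $(0,-4^{-\ell-1})$. At $gp_2$, both agents list only candidate $1$, which both score zero, so nothing changes. Finally, $go$ leaves both agents blank. This proves the claim.

If $\theta(\nu)=\infty$, then $X_{p_jj}(\infty)=1-h_j\ne\bar X_j(0)$ for $j=1,2$. The society therefore consents on neither candidate.

If $\theta(\nu)<\infty$, let $t_0$ be the time of the meeting $gp_1$ in the round that follows the first $\theta(\nu)$ rounds. The two scores $1-h_j$ have not yet been averaged, so all other scores lie in $[-1,1]$ and Lemma~\ref{lem:marks} applies. Agent $g$ now has a positive first score. It discusses candidate $1$ with $p_1$ and receives mark $1$. It meets $p_2$ later in the same round, and by Lemma~\ref{lem:marks}(a) it has mark $2$ after that meeting. By Lemma~\ref{lem:marks}(b), the society settles. Moreover, every score of candidate $1$ is at least $(1-h_1)/2$ at time $t_0+1$, and hence at all later times.

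It remains to apply the map $x\mapsto(x-1+h_1)/h_1$ to all scores, which puts them in $[0,1]$. It sends $1-h_1$ to $0$, so the claim gives (a). It sends $(1-h_1)/2$ to $\frac12-\frac1{2h_1}>\frac25$, which completes (c).
\end{proof}

\section{Implications}\label{sec:impl}
We first derive the consequences of Theorem~\ref{thm:main} for all $k$ and $n$. We then ask which additional assumptions restore consensus.

\subsection{Undecidability and Convergence Time}\label{sec:undec}
\begin{corollary}\label{cor:undec}
There is a round-robin schedule on a connected graph of maximum degree at most $10$ with the following property. For all $1\le k<n$, there is a computable sequence $X^\nu(0)$ of initial profiles, with rational entries in $[-1,2]$, a common aggregate profile and $|T_k(\bar X(0))|=k$, such that for any tie-breaking:
\begin{enumerate}[(a)]
\item No algorithm decides from $X^\nu(0)$ whether the society consents on all candidates in $T_k(\bar X(0))$. The same holds for whether it settles, and for whether $G^{(2)}$ is connected.
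\item No algorithm computes from $X^\nu(0)$ a matrix $Y$ with $\|Y-X(\infty)\|\le1/5$.
\item For every computable function $f$ there is a $\nu$ for which the society settles, but at all times $t\le f(\nu)$ some agent has a wrong top-$k$ list and $\|X(t)-X(\infty)\|>2/5$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to a machine with an undecidable halting set. Add $k-1$ candidates that everybody scores $2$, and $n-k-1$ candidates that everybody scores $-1$. An admissible list now consists of the $k-1$ high candidates and an admissible top-$1$ list for candidates $1$ and $2$. So these two columns evolve as before.

Each property in (a) holds if and only if $\theta(\nu)<\infty$. The entry $X_{p_11}(\infty)$ is $0$ if $\theta(\nu)=\infty$ and exceeds $2/5$ otherwise, which gives (b). For (c), there is a $\nu$ with $f(\nu)<\theta(\nu)<\infty$, since otherwise running the machine for $f(\nu)$ steps would decide halting. Parts (a) and (c) of Theorem~\ref{thm:main} apply to this $\nu$.
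\end{proof}

Throughout this family the graph, the schedule, the range of scores and the winning margin are fixed. Only two entries of the initial profile depend on $\nu$.

Theorem~4 of \cite{TFNM} asserts that, if $G$ is connected, the society consents on $T_{k'}(\bar X(0))$ for some $k'\ge1$. Any nonhalting instance of Theorem~\ref{thm:main} contradicts this. The proof in \cite{TFNM} argues for consensus on the set $Q=\{j\mid\bar X_j(0)\ge\alpha\}$, where $\alpha$ is the least limiting score of a candidate that a given pair discusses infinitely often. However, $Q$ can be empty. In our example, before rescaling, $\alpha=0$ while both aggregate scores are negative. Under the inclusive rule, repeating each of the two candidates $k$ times gives the same behavior for every $k$, with $n=2k$. The results quoted in Theorem~\ref{thm:source} are not affected.

\subsection{Complete Connectivity Graphs}
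The strongest possible assumption on $G$ is that every pair of agents meets infinitely often. This assumption guarantees consensus exactly when a list can omit at most one candidate.

\begin{theorem}\label{thm:complete}
Let $1\le k<n$.
\begin{enumerate}[(a)]
\item If $n=k+1$ and $G$ is complete, then for every initial profile and any tie-breaking, the society consents on all candidates in $T_k(\bar X(0))$.
\item If $n\ge k+2$, then for every sufficiently large $m$ there is a periodic schedule with $G$ complete for which, under the inclusive rule, it is undecidable from the rational initial profile whether the society consents on all candidates in $T_k(\bar X(0))$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $Y=X(\infty)$. For two agents $i,i'$, some pair of lists occurs at infinitely many of their meetings. If the union of these lists omits a candidate $j$, then it omits only $j$, and $j$ has a lowest score for both agents at those meetings. By Theorem~\ref{thm:source}, the rows $Y_i$ and $Y_{i'}$ differ in at most one coordinate. If they do differ, that coordinate is a minimum of both rows.

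If all rows are equal, we are done. Otherwise, let two rows differ in coordinate $j$. A third row that differed from them in another coordinate would differ from one of them in two coordinates. So all rows agree outside $j$, and the society consents on every $\ell\ne j$. Each row differs from some other row in coordinate $j$. Hence $Y_{ij}\le\bar X_\ell(0)$ for all $i$ and all $\ell\neq j$. Since column $j$ is not constant, $\bar X_j(0)<\bar X_\ell(0)$. Thus $T_k(\bar X(0))=[n]\setminus\{j\}$.

(b) By adding constant candidates as in Corollary~\ref{cor:undec}, it suffices to treat $k=1$ and $n=3$. Lemmas~\ref{lem:meet}--\ref{lem:step} remain valid when a third score, equal to zero, is appended to each profile. Take the agents of Lemma~\ref{lem:step} for a machine with an undecidable halting set, initialized as before, with $A=(g',g)$. Add the following agents:
\begin{itemize}
\item $p_1,p_2,p_3$, where $p_j$ has profile $(1-h_j)e_j$;
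\item three pairs $K_1,K_2,K_3$, where the agents of $K_j$ have profiles $\pm\delta(e_\ell-e_{\ell'})$ with $\{j,\ell,\ell'\}=[3]$, and initially $\delta=1$;
\item at least $2r+12$ blank \emph{spare} agents.
\end{itemize}
The schedule below does not depend on the $h_j$, which are then given by \eqref{eq:h}.

Under the inclusive rule, a blank agent discusses every candidate. Let $(u,\bar u)$ be one of the pairs $R_i$ or $K_j$, with profiles $\pm\xi$, and let $v,\bar v$ be blank. The meetings $uv$, $\bar u\bar v$, $u\bar u$ leave $v,\bar v$ with $\pm\xi/2$. They leave $u,\bar u$ blank, because every nonzero coordinate of $\xi$ is listed by $u$ or by $\bar u$. We call this a \emph{transfer}.

The following routine makes any two given agents $w,w'$ meet without disturbing the computation.
\begin{enumerate}[1)]
\item Transfer all the $R_i$ and $K_j$ to spare agents other than $w,w'$. Choose $j\ne j'$ such that $w$ is now blank or is $p_j$, and $w'$ is blank or is $p_{j'}$. Let $\ell$ be the third index, and let $\delta$ be the current common scale of $K_1,K_2,K_3$.
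\item Let $w$ meet the agent of $K_j$ with profile $\delta(e_\ell-e_{j'})$, and let a blank spare $o$ meet the other agent of $K_j$. Likewise, let $w'$ meet the agent of $K_{j'}$ with profile $\delta(e_\ell-e_j)$, and let another blank spare $o'$ meet the other agent of $K_{j'}$. Here $o,o'\notin\{w,w'\}$.
\item Hold the meetings $ww'$, $wo$, $w'o'$.
\item Transfer $K_\ell$ once more to blank spares. Then transfer all the $R_i$ and $K_1,K_2,K_3$ back to their original agents.
\end{enumerate}
Put $\eta=\frac\delta2(e_\ell-e_{j'})$. In step 2, if $w=p_j$, then exactly $\ell$ and $j'$ are discussed. If $w$ is blank, all candidates are discussed. In either case the profile of $w$ increases by $\eta$, agent $o$ receives $-\eta$, and $K_j$ is halved. The same holds for $w'$, $o'$ and $K_{j'}$, with $\eta'=\frac\delta2(e_\ell-e_j)$.

In step 3, both $w$ and $w'$ list only $\ell$, which both score $\delta/2$, so their meeting changes nothing. At $wo$, exactly $\ell$ and $j'$ are discussed. This returns $w$ and $o$ to their profiles before step 2, and $w'o'$ does the same for $w'$ and $o'$. The whole routine therefore multiplies the content of every $R_i$ by $\frac14$, multiplies the scale of $K_1,K_2,K_3$ by $\frac18$, and has no other net effect. No $p_j$ discusses candidate $j$.

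A round consists of $\Pi$, $gp_1$, $gg'$, followed by the routine for each pair of agents in turn. The first pair is $w=g$, $w'=p_2$, with $(j,j',\ell)=(3,2,1)$. The graph $G$ is complete. By Lemma~\ref{lem:step}, which allows any $\lambda>0$, each round before halting simulates one step of the machine. If $\theta(\nu)=\infty$, the scores $X_{p_jj}=1-h_j$ never change, and the society consents on no candidate.

If $\theta(\nu)<\infty$, let $t_0$ be the time of $gp_1$ in the first round that starts in the halting state. As before, Lemma~\ref{lem:marks} applies and $g$ receives mark $1$. In the first routine, the profile of $p_2$ before its meeting with $g$ depends only on $p_2$, $K_2$ and blank spares. So $p_2$ lists candidate $\ell=1$ at that meeting and receives mark $1$. Later in the round $p_2$ meets $p_3$, after which it has all three marks by Lemma~\ref{lem:marks}(a). By Lemma~\ref{lem:marks}(b), the society settles. Thus the society consents on the winner, candidate $3$, if and only if $\theta(\nu)<\infty$.
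\end{proof}

\subsection{Generic Initial Profiles}
Our constructions use exact linear relations among the initial scores. The next result shows that every counterexample must do so. It recovers the conclusion of \cite[Theorem~4]{TFNM}, with $k'=k$, outside a null set that does not depend on the schedule.

\begin{theorem}\label{thm:generic}
Suppose that the $mn$ entries of $X(0)$ are linearly independent over $\Q$, as holds for Lebesgue-almost every $X(0)$. Then the society settles for every schedule with $G$ connected and any tie-breaking.
\end{theorem}
\begin{proof}
Let $Y=X(\infty)$. After some time $t_1$, each candidate $j$ is discussed only along edges of $G^{(j)}$. Let $C$ be the component of agent $i$ in $G^{(j)}$. The sum of column $j$ over $C$ is constant after $t_1$, so Theorem~\ref{thm:source} gives
\[Y_{ij}=\frac1{|C|}\sum_{i'\in C}X_{i'j}(t_1).\]
This is a convex combination, with rational coefficients, of the entries in column $j$ of $X(0)$. By linear independence, no row of $Y$ contains a tie. Hence $L_i=T_k(Y_i)$ has exactly $k$ elements, and it is the list of agent $i$ at all large times.

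If $ii'$ is an edge of $G$, then $Y_i$ and $Y_{i'}$ agree on $L_i\cup L_{i'}$ by Theorem~\ref{thm:source}. Both lists consist of the $k$ largest coordinates in this union, so $L_i=L_{i'}$. Since $G$ is connected, all agents have the same list $L$, and the society consents on each $j\in L$. For $j\in L$ and $\ell\notin L$, we obtain $Y_{ij}=Y_{i'j}>Y_{i'\ell}$ for all $i,i'$. These strict inequalities already hold at some finite time.
\end{proof}

\section{Conclusion}\label{sec:concl}
Top-$k$ selective gossip always converges, and on a connected graph it finds the correct list from almost every initial profile. For rational profiles, however, its outcome is undecidable and its convergence time has no computable bound, even under one fixed round-robin schedule. Requiring every pair to meet infinitely often guarantees consensus on the best $k<n$ candidates only when $n=k+1$. Our construction needs control over the order of the meetings, and it uses graphs with cycles. It would be interesting to know whether the outcome is decidable for periodic schedules on paths or trees, and whether it is decidable for the Hegselmann--Krause gossiping model of \cite{TFNM}.

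\end{document}
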